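# The capacity of KAMA-NNs: what is gained by learning the planes of rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

A KAMA layer is a product of $K$ Givens rotations of $\mathbb R^d$. Its planes of rotation can be learned, or drawn at random so that only the angles are trained. We determine the capacity of one square layer in both settings, up to constant factors, for all large $d$ and all $K\ge d$. With learned planes, the VC dimension has order $\min\{d^2,K\log d\}$. With uniformly random planes it has order $\min\{d^2,K\log(2K/d)\}$, with probability at least $1-e^{-5K/d}$. The same formulas give the metric entropy at any sufficiently small fixed accuracy in the normalized Frobenius norm. For $K$ of order $d\log d$, learning the planes therefore multiplies capacity by a factor of order $\log d/\log\log d$. For $K\ge d^{1+\eta}$ with fixed $\eta>0$, the gain is bounded. The main tool is an entropy production inequality for Kac's walk, which shows that the information carried by a single angle grows with the depth of the product.

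## 1 Introduction

Products of Givens rotations are a standard compact substitute for dense weight matrices [Mathieu and LeCun, 2014, Frerix and Bruna, 2019]. The KAMA-NNs of [Choromanski et al., 2019] use $O(d\log d)$ rotations per layer. In their reinforcement learning experiments the planes are sampled once, and the angles are trained. The authors report that also learning the planes brought no improvement, and conclude that random planes have enough capacity.

However, that work does not measure the capacity of either model, and counting parameters cannot separate them: both have $K$ real angles. Choosing a plane should be worth about $\log d$ bits. The comparison thus depends on how many bits an angle is worth.

We show that, with random planes, an angle is worth $\Theta(\log(2K/d))$ bits until the total reaches order $d^2$. In particular, $d^2/\log d$ angles on random planes already give a constant fraction of the VC dimension of a dense layer. This happens although each angle appears in only one factor and there is no nonlinearity between the factors.

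All results concern one square layer with $d$ large and $K\ge d$. Our contributions are as follows:

- In Section 2 we define the two models and two measures of capacity.
- In Section 3 we find the capacity of layers with random planes and state the entropy production inequality behind it.
- In Section 4 we find the capacity of layers with learned planes. We also show that any fixed sequence of planes needs length $\Omega(d\log^2d/\log\log d)$ to approximate all products of $d\log d$ rotations to a small constant accuracy.

Complete proofs are in the Appendix.

## 2 KAMA layers and their capacity

A *plane* is a pair $e=\{i,j\}\subset[d]$, and $G_e^\theta$ is the rotation by $\theta$ in that coordinate plane. For a sequence of planes $w=(e_1,\dots,e_K)$, put
$$M_w(\theta)=G_{e_K}^{\theta_K}\cdots G_{e_1}^{\theta_1},\qquad \mathcal M_w=\{M_w(\theta):\theta\in\mathbb R^K\},\qquad \mathcal L_K=\bigcup_{|w|=K}\mathcal M_w .$$
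Training the angles searches $\mathcal M_w$. Training the planes as well searches $\mathcal L_K$. The family $\mathcal G_C$ of [Choromanski et al., 2019] is $\mathcal L_K$ with $K=\lceil Cd\log(d)/2\rceil$. We call $w$ *random* if its planes are independent and uniform.

**Definition 1** (VC dimension). *For $\mathcal M\subseteq\mathbb{SO}(d)$, let $\mathrm{VC}(\mathcal M)$ be the VC dimension of the class of functions*
$$(x,i)\mapsto \mathbf 1\big[s_i(Mx)_i+b_i>0\big],\qquad M\in\mathcal M,\quad s,b\in\mathbb R^d,$$
*on $\mathbb R^d\times[d]$.*

Such a function records whether neuron $i$ fires on input $x$. Here $s$ holds the renormalization scalars and $b$ the biases.

**Definition 2** (metric entropy). *Let $\rho(M,M')=\|M-M'\|_F/\sqrt d$. Let $\mathrm{Ent}_\epsilon(\mathcal M)$ be the logarithm of the largest size of a subset of $\mathcal M$ whose pairwise $\rho$-distances exceed $\epsilon$.*

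The distance $\rho$ is the root mean square difference of the outputs on a random unit input. An argument of [Dudley, 1978] links the two measures.

**Lemma 1.** *For $0<\epsilon\le1$, we have $\mathrm{Ent}_\epsilon(\mathcal M)\le C\log(2/\epsilon)\,\mathrm{VC}(\mathcal M)$.*

**Conventions:** Logarithms are natural, and $c,C>0$ are absolute constants that may change from line to line. Throughout, $d$ exceeds an absolute constant and $K\ge d$. We write
$$D=K/d,\qquad \Lambda=\min\{d^2,\,K\log(2D)\}.$$
The symbol $\asymp$ means equality up to constant factors. These factors may depend on $\epsilon$ when it appears, and are otherwise absolute. The absolute constant $\epsilon_0>0$ is fixed in Section 3.1.

## 3 Capacity of KAMA-NNs with random planes

VC dimension superlinear in the number of weights is known for threshold and ReLU networks [Maass, 1994, Bartlett et al., 2019], where the constructions use the nonlinearities. It is also known for linear recurrent networks [Dasgupta and Sontag, 1996], which reuse each weight many times. Tensor networks are closer to our setting. For these, the upper and lower bounds of [Khavari and Rabusseau, 2021] differ by a logarithmic factor.

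With random planes and uniform angles, $M_w(\theta)$ is Kac's walk. It mixes in total variation in $O(d^2\log d)$ steps [Pillai and Smith, 2026], a bound since improved to $O(d^2)$ [Liu, 2026, Jiang, 2026]. Its first $m$ columns mix in Wasserstein distance in $O(d(m+\log d)\log d)$ steps [Pillai et al., 2026]. These results spend at least one rotation per randomized dimension, so at fixed accuracy they certify at most a constant number of bits per rotation. We obtain the true order.

**Theorem 1** (random planes). *Let $w$ be random of length $K\ge d$. With probability at least $1-e^{-5K/d}$,*
$$\mathrm{VC}(\mathcal M_w)\asymp\Lambda\qquad\text{and}\qquad \mathrm{Ent}_\epsilon(\mathcal M_w)\asymp\Lambda\quad\text{for every }0<\epsilon\le\epsilon_0 .$$

### 3.1 Entropy production

The lower bounds come from observing the layer on $m$ inputs with a little noise. Fix
$$\sigma=10^{-9},\qquad \gamma=10^{-11},\qquad c_1=10^{-7},\qquad \epsilon_0=\sigma\sqrt\gamma/2 .$$
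We have not optimized these values. Let $M$ be a random orthogonal matrix. Let $X,Z\in\mathbb R^{d\times m}$ have independent standard Gaussian entries, with $M,X,Z$ independent. Define
$$Y=MX+\sigma Z,\qquad \mathcal I(M)=I(M;Y\mid X)=h(Y\mid X)-h(\sigma Z),$$
where $I$ is mutual information and $h$ is differential entropy. The *gain* of a plane $e$ is
$$g_e=\mathcal I(G_e^\Theta M)-\mathcal I(M),$$
where $\Theta$ is an independent uniform angle.

**Theorem 2** (entropy production). *All gains are nonnegative. If $10^{12}\le m\le d$ and $\mathcal I(M)\le\gamma md$, then $g_e\ge c_1\log m$ for at least a fraction $c_1$ of all planes $e$.*

No other assumption is made on the law of $M$, so the theorem can be applied at every step of the walk.

The idea of the proof is as follows. If most gains are small, then at most scales we can rotate two rows of $Y$ by an angle of that scale without changing the law of $Y$. We choose two such scales whose product has order $m^{-1/2}$ and arrange the moves in a tree of depth two. The choice of leaves then writes $\Omega(m)$ readable bits into the row at the root. This is impossible when $\mathcal I(M)$ is small, because a typical row then has a short approximate description given the rows outside the tree. Splitting entropy across scales is a familiar device; see for instance [Hochman, 2014].

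### 3.2 Storing a random layer

Iterating Theorem 2 gives a lower bound on the memory needed for a random layer, even when its planes are known.

**Theorem 3** (bits per angle). *There is an absolute constant $D_0$ such that the following holds for $K\ge D_0d$. With probability at least $1-e^{-cK}$ over a random $w$, every set $\mathcal N$ of at most $e^{c\Lambda}$ real $d\times d$ matrices satisfies*
$$\mathbb E_\theta\,\rho\big(M_w(\theta),\mathcal N\big)^2\ge4\epsilon_0^2,$$
*where the angles are independent and uniform.*

Rounding each angle to $O(\log(2D))$ bits achieves any fixed accuracy (Appendix A.4). So for $D_0d\le K\le d^2/\log d$, no encoding at accuracy $\epsilon_0$ beats rounding by more than a constant factor.

## 4 Learning the planes

**Theorem 4** (learned planes). *For $K\ge d$ and $0<\epsilon\le\epsilon_0$,*
$$\mathrm{VC}(\mathcal L_K)\asymp\min\{d^2,K\log d\},\qquad \mathrm{Ent}_\epsilon(\mathcal L_K)\asymp\min\{d^2,K\log d\}.$$

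The entropy upper bound is the kind of covering estimate that [Frerix and Bruna, 2019] use to show that generic orthogonal matrices need $\Omega(d^2/\log d)$ Givens factors. Table 1 compares Theorems 1 and 4.

| Rotations $K$ | Random planes | Learned planes |
|---|---|---|
| $d$ | $d$ | $d\log d$ |
| $d\log d$ | $d\log d\,\log\log d$ | $d\log^2d$ |
| $d^{1+\eta}$, fixed $0<\eta<1$ | $K\log d$ | $K\log d$ |
| at least $d^2/\log d$ | $d^2$ | $d^2$ |

Table 1: Order of the VC dimension and of the metric entropy at small fixed accuracy.

For metric entropy, carefully designed planes improve on random ones by at most a constant factor.

**Theorem 5** (arbitrary fixed planes). *Every sequence $w$ of length $K\ge d$ satisfies*
$$\mathrm{Ent}_\epsilon(\mathcal M_w)\le K\log\big\lceil 9\sqrt D/\epsilon\big\rceil\qquad(0<\epsilon\le1).$$
*If $k\ge d$ and every matrix in $\mathcal L_k$ is within $\rho$-distance $\epsilon_0/4$ of $\mathcal M_w$, then*
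$$K\log(2K/d)\ge c\min\{d^2,k\log d\}.$$
*In particular, for fixed $C$, approximating $\mathcal G_C$ in this sense requires $K=\Omega(d\log^2d/\log\log d)$.*

**Remark 1.** VC dimension behaves differently, because it can be concentrated on a few neurons. For $d\le K\le d^{3/2}$, draw random planes among the first $\lfloor K^{2/3}\rfloor$ coordinates only. Theorem 1 in that dimension gives VC dimension $\Omega(K\log d)$.

Our last result shows that learning the planes can shorten a deep random layer by at most a constant factor. It is an analogue, for Kac's walk and with constant approximation error, of the linear growth of exact complexity in random quantum circuits [Haferkamp et al., 2022].

**Corollary 1** (incompressibility). *Fix $0<\eta<1$. Let $d$ be large in terms of $\eta$, and let $d^{1+\eta}\le K\le d^2/\log d$. With probability at least $1-e^{-cK}$ over a random $w$,*
$$\mathbb E_\theta\,\rho\big(M_w(\theta),\mathcal L_{\lfloor c\eta K\rfloor}\big)^2\ge\epsilon_0^2 .$$

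## 5 Conclusions

For $d\le K\le d^2/\log d$, learning the planes multiplies the capacity of a KAMA layer by a factor of order $\log d/\log(2K/d)$. This factor is unbounded at the budget $K\asymp d\log d$ proposed for KAMA-NNs, and bounded once $K/d$ is a fixed power of $d$. Our constants are far too weak to predict performance at the widths used in experiments. We leave open the leading constant in the metric entropy, and whether the $\log\log d$ in Theorem 5 can be removed.

## Appendix: Proofs

Besides basic information theory, we use three standard facts.

- **(F1)** Sauer's lemma. A class of VC dimension at most $v\ge1$ has at most $(en/v)^v$ patterns on $n\ge v$ points.
- **(F2)** Suppose $p(a,u)$ is, for each $u$, a polynomial of degree at most $\Delta\ge1$ in $a\in\mathbb R^P$. Then the class of functions $u\mapsto\mathbf 1[p(a,u)>0]$ has VC dimension at most $CP\log(2\Delta)$ [Anthony and Bartlett, 1999, Theorem 8.3].
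- **(F3)** For $n\le m$, an $n\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt n-t$, except with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001].

### A.1 Proof of Lemma 1

Take $P\ge2$ matrices in $\mathcal M$ at pairwise distance greater than $\epsilon$, and set $s_i=1$ and $b_i=0$. Draw $x$ Gaussian and $i$ uniform. The angle between two unit vectors is at least half their squared distance. So two of the matrices, with rows $M_i$ and $M_i'$, disagree on $(x,i)$ with probability
$$\frac1{\pi d}\sum_i\angle(M_i,M'_i)\ge\frac{\epsilon^2}{2\pi}.$$
By a union bound, some $n=\lceil4\pi\epsilon^{-2}\log P\rceil$ points distinguish all $P$ matrices.

Let $v=\mathrm{VC}(\mathcal M)$. If $v\ge n$ we are done. Otherwise (F1) shows that $u=(\log P)/v$ satisfies $e^u\le C\epsilon^{-2}u$. Hence $u\le C\log(2/\epsilon)$. ∎

### A.2 Proof of Theorem 2

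We write $Y_v$ for row $v$ of $Y$, and $Y_S$ for the rows in a set $S$.

**Step 1: the gain as a relative entropy.** Fix $e=\{i,j\}$. Let $p$ be the density of $Y$ given $X$, and let $\bar p(y)$ be the average of $p(G_e^\theta y)$ over $\theta$.

By rotation invariance of $Z$, the pair $(X,\,G_e^\Theta MX+\sigma Z)$ has the law of $(X,\,G_e^\Theta Y)$. Its second component therefore has conditional density $\bar p$. Since $\bar p$ is invariant under every $G_e^\theta$, we have $\int\bar p\log\bar p=\int p\log\bar p$. Thus
$$g_e=\mathbb E\log\frac{p(Y)}{\bar p(Y)}\ge0 .$$

Let $\phi\in[0,2\pi)$ be the polar angle of $(Y_{i1},Y_{j1})$, and let $O=G_e^{-\phi}Y$. In the coordinates $(O,\phi)$, Lebesgue measure is a product measure whose $\phi$-factor is uniform. So $p/\bar p$ is the conditional density of $\phi$ given $(X,O)$, relative to the uniform law. Hence $g_e$ is the expected relative entropy of this conditional law from the uniform law.

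Expand $\phi/2\pi$ in base $B=1000$, with digits $\phi_1,\phi_2,\dots$, and set
$$g_{e,k}=\log B-H(\phi_{k+1}\mid X,O,\phi_1,\dots,\phi_k)\ge0 .$$
The chain rule and data processing give
$$\sum_{k\ge0}g_{e,k}\le g_e. \tag{1}$$

**Step 2: moves that preserve the law.** Put $\delta_k=2\pi B^{-k}$. A *level-$k$ move in the plane $e$* keeps $(X,O,\phi_1,\dots,\phi_k)$ and redraws $\phi$ from its conditional law given these variables. The move preserves the law of $(X,Y)$. It replaces $Y$ by $G_e^\alpha Y$ for some angle with $|\alpha|\le\delta_k$.

Say that the move *stalls* if $|\alpha|<\delta_{k+1}$. In that case the old and new values of digit $k+1$ differ by at most one. These two values are independent given the kept variables. By Pinsker's and Jensen's inequalities, a move started from the law of $(X,Y)$ stalls with probability
$$f_{e,k}\le 3/B+\sqrt{g_{e,k}/2}. \tag{2}$$

Suppose, for a contradiction, that fewer than a fraction $c_1$ of the planes have $g_e\ge c_1\log m$. Let $J$ be the largest integer with $B^{2J}\le m$. Then $J\ge2$, and $\log m\le2(J+1)\log B\le42(J-1)$.

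Let $f_k$ be the average of $f_{e,k}$ over all planes. By (1), (2) and Jensen's inequality,
$$\frac1{J-1}\sum_{k=1}^{J-1}f_k\le c_1+\frac3B+\sqrt{21c_1}<0.005 .$$
Pairing $k$ with $J-k$, we find $k_1,k_2\ge1$ with
$$k_1+k_2=J,\qquad f_{k_1}+f_{k_2}\le0.01. \tag{3}$$

**Step 3: writing a message into one row.** Put
$$L_1=B^{2k_1}/100,\qquad L_2=B^{2k_2}/100,\qquad \ell=L_1L_2=B^{2J}/10^4 .$$
Then $10^{-10}m\le\ell\le10^{-4}m$. Choose the following distinct row indices uniformly at random:

- a root $r$;
- hubs $u_i$, for $i\le L_1$;
- two candidates $v_{ij}^0,v_{ij}^1$, for each $i\le L_1$ and $j\le L_2$.

Call this labelling $\Pi$. Let $T$ be the set of labelled rows and $S=[d]\setminus T$. The size $n$ of $T$ satisfies $n\le3\ell\le m/16$. The message $\xi=(\xi_{ij})$ consists of $\ell$ independent fair bits. We take $\Pi$, $\xi$ and $(X,Y)$ independent.

Starting from $Y$, perform two rounds of moves:

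1. For each $(i,j)$ in turn, make a level-$k_2$ move in the plane $\{u_i,v_{ij}^{\xi_{ij}}\}$. Call its angle $\alpha_{ij}$.
2. For each $i$ in turn, make a level-$k_1$ move in the plane $\{r,u_i\}$. Call its angle $\alpha_i$.

Let $Y'$ be the result. Then $Y'_S=Y_S$.

Given $(\Pi,\xi)$, the sequence of planes and levels is deterministic. So every intermediate matrix, paired with $X$, has the law of $(X,Y)$ conditionally on $(\Pi,\xi)$. The plane of each move is marginally uniform. By (3), for each $(i,j)$ the probability that move $(i,j)$ or move $i$ stalls is at most $0.01$.

Multiplying out the rotations gives
$$Y'_r=\sum_{v\in T}z_vY_v ,$$
where every unused candidate has coefficient zero. The used candidate $v_{ij}^{\xi_{ij}}$ reaches the root along exactly one path. Its coefficient is $\pm\sin\alpha_{ij}\sin\alpha_i$, times at most $L_2$ cosines from the first round and at most $L_1$ cosines from the second.

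Each of these two products of cosines is at least $0.8$, because
$$L_1\delta_{k_1}^2/2=L_2\delta_{k_2}^2/2=2\pi^2/100<0.2.$$
Also $|\sin\alpha|\ge0.99|\alpha|$ for $|\alpha|\le\delta_1$. If neither move stalls, the used candidate $v$ therefore satisfies
$$|z_v|\ge\tfrac12\delta_{k_1+1}\delta_{k_2+1}=2\pi^2B^{-J-2}\ge\tau,\qquad \tau:=10^{-7}/\sqrt\ell. \tag{4}$$

**Step 4: an approximation of the root that carries little information.** For each labelling, consider the conditional law of $(MX)_r$ given $(X,Y_S,Y_r)$. Draw $W$ from this kernel evaluated at $(X,Y_S,Y'_r)$, using fresh randomness.

Given $\Pi$, the tuple $(X,Y_S,Y'_r,W)$ has the law of $(X,Y_S,Y_r,(MX)_r)$. In particular,
$$\mathbb E\|W-Y'_r\|^2=\sigma^2m. \tag{5}$$

For $0\le t<d$, let $a_t$ be the average of $h(Y_v\mid X,Y_A)-h(\sigma Z_v)$ over sets $A$ of size $t$ and indices $v\notin A$. As in the proof of Han's inequality [Han, 1978], the $a_t$ are nonnegative and nonincreasing, and they sum to $\mathcal I(M)$ by the chain rule. Hence
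$$I(Y'_r;W\mid X,Y_S,\Pi)=a_{d-n}\le\frac{\mathcal I(M)}{d-n+1}\le2\gamma m .$$

The variable $W$ is conditionally independent of $(\xi,Y_T)$ given $(X,Y_S,Y'_r,\Pi)$. Since $\xi$ is independent of $(X,Y,\Pi)$, we get
$$
\begin{aligned}
I(\xi;W,X,Y,\Pi)&=I(\xi;W\mid X,Y,\Pi)\\
&\le I(\xi,Y_T;W\mid X,Y_S,\Pi)\\
&\le I(Y'_r;W\mid X,Y_S,\Pi)\le2\gamma m.
\end{aligned}\tag{6}
$$

**Step 5: reading the message.** Let $\hat z$ minimize $\|W-\sum_{v\in T}\hat z_vY_v\|$. Let $\hat\xi_{ij}$ indicate whichever of the two candidates has the larger $|\hat z_v|$. Then $\hat\xi$ is a function of $(W,Y,\Pi)$.

Unconditionally, $Y$ has independent $\mathcal N(0,1+\sigma^2)$ entries and is independent of $\Pi$. Let $E$ be the event that $Y_T$ has least singular value at least $\sqrt m/2$. By (F3), $\mathbb P(E)\ge1-e^{-m/32}$.

The vector $\sum_v(\hat z_v-z_v)Y_v$ is an orthogonal projection of $W-Y'_r$. So (5) gives
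$$\mathbb E\big[\|\hat z-z\|^2\mathbf 1_E\big]\le4\sigma^2 .$$
If (4) holds for a bit and that bit is read incorrectly, its two candidates contribute at least $\tau^2/2$ to $\|\hat z-z\|^2$. The expected fraction of incorrect bits is therefore at most
$$0.01+e^{-m/32}+\frac{8\sigma^2}{\tau^2\ell}<0.02 .$$

Apply Fano's inequality to each bit and use concavity of the binary entropy $h_2$. This gives
$$I(\xi;\hat\xi)\ge\ell\big(\log2-h_2(0.02)\big)\ge\ell/2\ge5\cdot10^{-11}m>2\gamma m,$$
which contradicts (6). ∎

### A.3 Proof of Theorem 3

Put $m_*=\lfloor c_1^2D\log D\rfloor$ and $m=\min\{d,m_*\}$. Choose $D_0$ so that $m_*\ge\max\{\sqrt D,10^{12}\}$ whenever $D\ge D_0$. Then $10^{12}\le m\le d$, and
$$md\asymp\Lambda,\qquad \frac m{\log m}\le\frac{m_*}{\log m_*}\le2c_1^2D. \tag{7}$$

Let $\mathcal I_t$ be the value of $\mathcal I$ for the product of the first $t$ rotations, with planes held fixed and angles uniform. It is a function of $e_1,\dots,e_t$, and it is nondecreasing in $t$.

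Call step $t$ *good* if $\mathcal I_{t-1}>\gamma md$ or $\mathcal I_t-\mathcal I_{t-1}\ge c_1\log m$. By Theorem 2, each step is good with conditional probability at least $c_1$, whatever the earlier planes. By Chernoff's bound, at least $c_1K/2$ steps are good, except with probability at most $e^{-c_1K/8}$.

On this event $\mathcal I_K>\gamma md$. Otherwise every good step would add $c_1\log m$, and (7) would give
$$\mathcal I_K\ge c_1^2K\log(m)/2\ge md/4>\gamma md.$$

Fix such a $w$. Let $M=M_w(\theta)$, and let $\hat M$ be a nearest point of $\mathcal N$. Given $(M,X)$, the relative entropy of the law of $Y$ from that of $\hat MX+\sigma Z$ is $\|(M-\hat M)X\|_F^2/(2\sigma^2)$. Hence
$$\gamma md<\mathcal I_K\le H(\hat M)+I(M;Y\mid X,\hat M)\le\log|\mathcal N|+\frac{md}{2\sigma^2}\,\mathbb E\rho(M,\hat M)^2 .$$
If $\log|\mathcal N|\le\gamma md/2$, it follows that $\mathbb E\rho(M,\hat M)^2\ge\gamma\sigma^2=4\epsilon_0^2$. Since $md\asymp\Lambda$, this proves the theorem. ∎

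### A.4 Upper bounds on metric entropy

Comparing volumes in $\mathbb R^{d\times d}$ gives
$$\mathrm{Ent}_\epsilon(\mathbb{SO}(d))\le d^2\log(1+2/\epsilon). \tag{8}$$

Now fix $M=M_w(\theta)$ and a grid of $q=\lceil9\sqrt D/\epsilon\rceil$ equally spaced angles. Round each $\theta_t$ independently to one of its two neighbouring grid points $\theta'_t$. Choose the probabilities so that $\mathbb Ee^{\mathrm i\theta'_t}$ is a positive multiple of $e^{\mathrm i\theta_t}$. That multiple is at least $\cos(\pi/q)$. In the trace norm,
$$\|\mathbb EG_{e_t}^{\theta'_t}-G_{e_t}^{\theta_t}\|_*\le\pi^2/q^2 .$$

All factors and their means have operator norm at most one. By independence and telescoping, $M'=M_w(\theta')$ satisfies $\|\mathbb EM'-M\|_*\le K\pi^2/q^2$. Since $M$ and $M'$ are orthogonal,
$$\mathbb E\rho(M,M')^2=\frac2d\operatorname{tr}\big(M^\top(M-\mathbb EM')\big)\le\frac{2\pi^2D}{q^2}\le\frac{\epsilon^2}4 .$$
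So the $q^K$ grid matrices form an $\epsilon/2$-net of $\mathcal M_w$, and
$$\mathrm{Ent}_\epsilon(\mathcal M_w)\le K\log\lceil9\sqrt D/\epsilon\rceil. \tag{9}$$

### A.5 Proof of Theorem 1

**Lower bounds:** By Lemma 1 and monotonicity in $\epsilon$, it suffices to show $\mathrm{Ent}_{\epsilon_0}(\mathcal M_w)\ge c\Lambda$. For $D\ge D_0$ this follows from Theorem 3, because a maximal $\epsilon_0$-separated set is an $\epsilon_0$-net.

For $1\le D<D_0$ we have $\Lambda\asymp d$. Each of the first $\lfloor d/8\rfloor$ planes is disjoint from all earlier ones with conditional probability at least $1/2$. So $w$ contains at least $d/20$ disjoint planes, except with probability $e^{-cd}$. Give these planes angles in $\{0,\pi\}$ according to a binary code of relative distance $1/4$ and size $e^{cd}$, and set the other angles to zero. The resulting matrices satisfy $\rho^2\ge1/10$ pairwise.

In both cases the failure probability is at most $e^{-cK}$.

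**Upper bounds:** The entropy bound follows from (8) and (9). Treating $\operatorname{diag}(s)M$ and $b$ as free parameters in (F2) gives $\mathrm{VC}\le Cd^2$. It remains to prove $\mathrm{VC}(\mathcal M_w)\le CK\log(2D)$.

A *trajectory* is a sequence $(i_0,\dots,i_K)$ such that $i_t\in e_t$ if $i_{t-1}\in e_t$, and $i_t=i_{t-1}$ otherwise. Its *length* is the number of $t$ with $i_{t-1}\in e_t$. Each entry of $M_w(\theta)$ is a sum over trajectories of signed monomials in the variables $\cos\theta_t$ and $\sin\theta_t$. The degree of a monomial is the length of its trajectory.

A random plane contains a given index with probability $2/d$, and then offers two continuations. So the expected number of trajectories of length $j$ is at most
$$d\binom Kj(4/d)^j\le d(4eD/j)^j ,$$
which is at most $de^{-j}$ for $j\ge30D$. By Markov's inequality, at most $d$ trajectories have length at least $30D$, except with probability $2e^{-30D}$.

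Replace the monomial of each such long trajectory by a new variable, and treat all sines and cosines as free. This can only enlarge the class. Now $s_i(Mx)_i+b_i$ is a polynomial of degree at most $30D+1$ in at most $2K+3d$ variables, and (F2) gives the bound.

The total failure probability is at most $e^{-cK}+2e^{-30D}\le e^{-5D}$ for large $d$. ∎

### A.6 Proof of Theorem 4

**Upper bounds:** The bounds of order $d^2$ hold as above, so assume $K\le d^2$. There are at most $d^{2K}$ sequences $w$, and the entropy bound follows from (9).

By (F2) with degree $K+1$, each $\mathcal M_w$ has VC dimension at most $v=CK\log d$. If $\mathcal L_K$ shatters $n\ge v$ points, then (F1) gives $2^n\le d^{2K}(en/v)^v$. Thus $n=O(K\log d)$.

**Lower bounds:** By Lemma 1 it suffices to bound $\mathrm{Ent}_{\epsilon_0}$. For $K\ge d^{3/2}$ the bound follows from Theorem 1. So let $d\le K\le d^{3/2}$, and put $\kappa=1/256$ and $\alpha=\sqrt{\kappa d/K}$.

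Draw $M=G_K\cdots G_1$ with random planes and independent fair angles $\pm\alpha$. Then $\mathbb EG_t=\beta I$, where
$$\beta=1-2(1-\cos\alpha)/d\ge1-\kappa/K .$$
The matrices $N_t=G_t-\beta I$ are independent and centred, with $\mathbb EN_t^\top N_t=(1-\beta^2)I$. Expand the product as
$$M=\beta^KI+\beta^{K-1}\sum_tN_t+R .$$
Terms indexed by different subsets of $[K]$ are orthogonal in expectation. Therefore
$$\mathbb E\|R\|_F^2=d\,\mathbb P\big(\mathrm{Bin}(K,1-\beta^2)\ge2\big)\le2\kappa^2d .$$
Call a sample *regular* if $\|R\|_F\le2\kappa\sqrt d$. This has probability at least $1/2$.

The skew-symmetric part of $M-R$ is $\beta^{K-1}\sin(\alpha)A$. Here $A$ is the sum over $t$ of the skew-symmetric matrices with entries $\pm1$ at the two positions of $e_t$.

Fix another regular sample, with product $M'$ and corresponding matrix $A'$. Call step $t$ a *collision* if $e_t$ occurs in that sample or among $e_1,\dots,e_{t-1}$. Its conditional probability is at most $2K/\binom d2\le5d^{-1/2}$. So more than $K/4$ collisions occur with probability at most
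$$2^K(5d^{-1/2})^{K/4}\le d^{-K/10}.$$

If there are at most $K/4$ collisions, then at least $K/2$ planes occur exactly once in the new sample and never in the fixed one. Hence $\|A-A'\|_F^2\ge K$. If the new sample is also regular, then
$$\rho(M,M')\ge0.9\,\alpha\sqrt{K/d}-4\kappa>1/32>\epsilon_0 .$$
By a union bound, any $\epsilon_0$-separated family of fewer than $d^{K/10}/2$ regular samples can therefore be enlarged. This gives $\mathrm{Ent}_{\epsilon_0}(\mathcal L_K)\ge cK\log d$. ∎

### A.7 Proofs of Theorem 5 and Corollary 1

The first claim of Theorem 5 is (9). For the second, replace each point of an $\epsilon_0$-separated subset of $\mathcal L_k$ by its approximation in $\mathcal M_w$. This gives
$$\mathrm{Ent}_{\epsilon_0/2}(\mathcal M_w)\ge\mathrm{Ent}_{\epsilon_0}(\mathcal L_k),$$
and the claim follows from (9) and Theorem 4. When $k\asymp d\log d$, it reads $D\log(2D)=\Omega(\log^2d)$. This forces $D=\Omega(\log^2d/\log\log d)$. ∎

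In Corollary 1 we have $\Lambda\ge\eta K\log d$. Put $k=\lfloor c'\eta K\rfloor$ for a small absolute constant $c'$, so that $k\ge d$ for large $d$. By Theorem 4, $\mathcal L_k$ has an $\epsilon_0$-net $\mathcal N$ with
$$\log|\mathcal N|\le Ck\log d\le Cc'\Lambda .$$
For small enough $c'$, Theorem 3 applies to $\mathcal N$. The triangle inequality in $L^2$ then gives
$$\big(\mathbb E_\theta\,\rho(M_w(\theta),\mathcal L_k)^2\big)^{1/2}\ge2\epsilon_0-\epsilon_0=\epsilon_0 .\qquad∎$$
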